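\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mL}{\mathbb{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

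\title{Efficient Dating of Structural Changes in High-Dimensional Multivariate Regression Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately break dates can be estimated in a regression with $p$ responses, $M$ predictors and an unknown, unrestricted error covariance, when $p/n\to\gamma\in(0,1)$ and $M$ is fixed. We assume a regular design, independent standardized errors with $4+\delta$ moments, and a fixed number of well-separated breaks of bounded Mahalanobis size. Let $\kappa_i$ be the squared norm of the $i$th block row of the Mahalanobis Gram matrix of the coefficient jumps. A new criterion based on canonical correlations dates the $i$th break with error $O_p(1/\kappa_i)$ whenever $n\min_i\kappa_i\to\infty$, and this condition is necessary in a local minimax sense. If the errors are Gaussian or the jumps are spread over the responses, the criterion behaves locally like the log-likelihood of a model with known coefficients and explicitly reduced jumps. This gives confidence sets with a universal critical value. For Gaussian errors we prove a matching lower bound over all estimators and obtain the exact local asymptotic minimax risk for a shrinking break. We also derive the limit law of the quasi-maximum-likelihood estimator for a shrinking break, under a stronger signal condition. Its error can be larger by the factor $M$ or by a power of $n$, and the coverage of its classical confidence sets tends to zero.
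\end{abstract}

\section{Introduction}\label{sec:intro}

Once a regression relationship has been found to be unstable, one wants to know when it changed. For a fixed number of equations the answer is classical. Least squares and Gaussian quasi-maximum likelihood (QML) date a break with an error inversely proportional to its squared size, and the limit law is the same as if the coefficients and the error covariance were known \citep{Bai1997,BaiPerron1998,BLS1998,QuPerron2007}. The usual confidence sets for break dates rest on this fact. Its proof requires consistent estimates of the nuisance parameters, which are not available when, say, a hundred portfolio returns are regressed on a few factors over a few hundred months.

We consider responses $\bY_j\in\mR^p$ and nonrandom predictors $\bX_j\in\mR^M$ with
\begin{equation}\label{eq:model}
\bY_j=\beta_{(i)}^T\bX_j+\Sigma_p^{1/2}\bz_j,\qquad B_{i-1}<j\le B_i,\quad i=1,\ldots,s+1,
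\end{equation}
where $0=B_0<B_1<\cdots<B_{s+1}=n$. The entries of the vectors $\bz_j$ are independent and standardized. The matrices $\beta_{(i)}\in\mR^{M\times p}$ and $\Sigma_p>0$ are unknown and have no structure. The integers $M$ and $s$ are fixed, and $\gamma_n=p/n\to\gamma\in(0,1)$. The target is $B=(B_1,\ldots,B_s)$.

\citet{Li2026} introduced Wald scans for detecting changes in this model and found their null limits and local power. He showed by a counterexample that, for a general design, the maximizer of the scan is not a valid estimator of the date. He pointed to QML as the natural alternative and left its analysis open (Section~3.3 and Appendix~C of that paper). We carry out this analysis, find that QML is in general inefficient, and construct an efficient procedure.

Two other lines of work are related. The first dates a change in a high-dimensional mean by Euclidean criteria \citep{Bai2010,BBM2019,WangShao2023}. The closest result is that of \citet{WangShao2023}: for one weak jump $\Delta$, their U-statistic estimator has a limit law on the scale $\|\Sigma_p\|_F^2/(n\|\Delta\|^4)$. Optimal rates for mean changes are studied by \citet{PCV2023} and in \citet{Panel2027}. These results do not concern jumps measured in an unknown Mahalanobis metric. The second line applies QML to breaks in a fixed number of estimated factors \citep{DBH2023,GurdoganMenz2026}, so that no large covariance matrix is inverted. We know of no limit law or efficiency bound for break dates in model \eqref{eq:model} in the proportional regime.

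To describe the results, stack the jumps $\Delta_i=\beta_{(i+1)}-\beta_{(i)}$ into $\Delta\in\mR^{r\times p}$, $r=sM$, and put
\begin{equation}\label{eq:Gamma}
\Gamma=\Delta\Sigma_p^{-1}\Delta^T,\qquad \Gamma_{il}=\Delta_i\Sigma_p^{-1}\Delta_l^T,\qquad
\omega_i=\tr\Gamma_{ii},\qquad \kappa_i=\sum_{l=1}^s\|\Gamma_{il}\|_F^2 .
\end{equation}
Let $C$ be the $r\times r$ design matrix for which the least squares estimator of $\Delta$, computed with known dates, has covariance $n^{-1}C\otimes\Sigma_p$. In the classical theory the information about $B_i$ is given by $\Gamma_{ii}$. We show that here it is given by the diagonal block $J_{ii}$ of
\begin{equation}\label{eq:J}
J=(1-\gamma_n)\,\Gamma(\Gamma+\gamma_nC)^{-1}\Gamma .
\end{equation}
Since $\tr J_{ii}$ is of order $\kappa_i$, the accuracy for one break depends on its alignment with all the others, although they are far away in time.

We make three contributions, all for bounded $\Gamma$, well-separated breaks and a regular design. First, we give an affine invariant criterion that attains the rate $1/\kappa_i$ as soon as $n\min_i\kappa_i\to\infty$. For Gaussian errors or spread-out jumps it behaves near $B$ like a Gaussian log-likelihood with known Gram matrix $J$, so confidence sets require no estimate of $J$. Second, we derive the limit law of QML for a shrinking break when $\sqrt n\min_i\omega_i\to\infty$. It quantifies the loss of efficiency and shows that the classical confidence sets fail. Third, for Gaussian errors we prove that the signal condition and the matrix $J$, including the factor $1-\gamma_n$, cannot be improved by any procedure, invariant or not.

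Section~\ref{sec:method} defines the procedures, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

Fix a trimming parameter $\varepsilon>0$. Let $\calT_m$ be the set of integer vectors $k=(k_1,\ldots,k_m)$ with $k_l-k_{l-1}\ge\varepsilon n$ for $1\le l\le m+1$, where $k_0=0$ and $k_{m+1}=n$. Put $\calT=\bigcup_{m\ge0}\calT_m$. Write $\bY=[\bY_1,\ldots,\bY_n]$, $\bX=[\bX_1,\ldots,\bX_n]$ and $P_0=I_n-\bX^T(\bX\bX^T)^{-1}\bX$. For $k\in\calT_m$, let $\calX_k\in\mR^{n\times mM}$ have $j$th row $(\bX_j^T\one\{j>k_1\},\ldots,\bX_j^T\one\{j>k_m\})$, and define
\[
W_k=P_0\calX_k,\qquad C_k=(n^{-1}W_k^TW_k)^{-1},\qquad U_k=n^{-1/2}W_kC_k^{1/2}.
\]
The matrix $C$ in \eqref{eq:J} is $C_B$. Let $H$ be the orthogonal projection onto the column space of $P_0\bY^T$, and set
\[
R_k=U_k^THU_k .
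\]
The eigenvalues of $R_k$ are the squared canonical correlations between the responses and the break regressors, given $\bX$. By Wilks' identity, the Gaussian log-likelihood maximized over the coefficients and $\Sigma_p$ is, up to a term free of $k$,
\[
\ell_{\rm Q}(k)=-\frac n2\log\det(I-R_k).
\]
The QML estimator $\check B$ maximizes $\ell_{\rm Q}$ over $\calT_s$.

\paragraph*{Motivation.}
A direction that carries no signal has a squared canonical correlation close to $\gamma_n$. The function $-\log(1-x)$ has a positive slope there, so the noise in such a direction enters $\ell_{\rm Q}$ at first order. A better criterion should be flat at $\gamma_n$.

The following heuristic suggests one. Give $\Delta$ the prior $N(0,\Lambda\otimes\Sigma_p)$, and integrate out $\beta_{(1)}$ and $\Sigma_p$ against their invariant measures. Replace $n-M$ by $n$ and reparametrize $\Lambda$ by a symmetric matrix $A$. The log marginal likelihood becomes $\frac p2\log\det(I-A)-\frac n2\log\det(I-AR_k)$. We use its stationary value in $A$, in the spirit of the matrix shrinkage of \citet{EfronMorris1972}. The proofs do not rely on this derivation.

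\paragraph*{Proposed Methodology.}
Define
\begin{equation}\label{eq:criterion}
\ell(k)=-\frac{n-p}{2}\log\det\Big(\frac{I-R_k}{1-\gamma_n}\Big)-\frac p2\log\det\Big(\frac{R_k}{\gamma_n}\Big),
\end{equation}
with $\ell=0$ on $\calT_0$. When the index $i$ is understood, $k[b]$ denotes $k$ with $k_i$ replaced by $b$.

\textbf{Break dates.} Let $\widehat B$ maximize $\ell$ over $\calT_s$. We also use the weighted average
\[
\widetilde B_i=\frac{\sum_b b\exp\ell(\widehat B[b])}{\sum_b\exp\ell(\widehat B[b])},
\]
where the sums run over all $b$ with $\widehat B[b]\in\calT_s$.

\textbf{Confidence sets.} With $c_\alpha=-\log(1-\sqrt{1-\alpha})$, put
\[
\mathcal C_i=\{k_i:\ k\in\calT_s,\ \ell(k)\ge\ell(\widehat B)-c_\alpha\}.
\]
This is the likelihood ratio construction of \citet{Siegmund1988} and \citet{EoMorley2015}, applied to $\ell$.

\textbf{Number of breaks.} Given a penalty $\pi_n$, let $\widehat s$ maximize $\max_{k\in\calT_m}\ell(k)-m\pi_n$ over $m\ge0$.

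\begin{remark}
The procedures depend on the responses only through $H$. They are therefore unaffected by nonsingular linear maps of the responses and by the value of $\beta_{(1)}$. The Wald statistic of \citet{Li2026} is a quadratic form in the same matrix. Under the conditions below, both criteria are finite on $\calT$ with probability tending to one. The procedures may be defined arbitrarily otherwise.
\end{remark}

\section{Asymptotic Theory}\label{sec:theory}

The design, the parameters and the error laws may depend on $n$. We use the following conditions.
\begin{enumerate}[label={\bf C\arabic*}]
\item\label{C1} \emph{Errors.} The entries $z_{jl}$ are independent with mean zero and variance one, and $\mE|z_{jl}|^{4+\delta}$ is uniformly bounded for some $\delta>0$.
\item\label{C2} \emph{Regime.} $M$, $s\ge1$ and $\varepsilon$ are fixed, $\gamma_n\to\gamma\in(0,1)$, $\|\Gamma\|=O(1)$, and $\liminf_n\min_{1\le i\le s+1}(B_i-B_{i-1})/n>\varepsilon$.
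\item\label{C3} \emph{Design.} The entries of $\bX$ are uniformly bounded. There are constants $c,m_0>0$ such that $\sum_{j\in\mathcal I}\bX_j\bX_j^T\ge c|\mathcal I|I_M$ for all intervals $\mathcal I$ of length at least $\varepsilon n$, and for the intervals $(B_i-m,B_i]$ and $(B_i,B_i+m]$ with $1\le i\le s$ and $m_0\le m\le\varepsilon n$.
\item\label{C4} \emph{Gaussian errors or spread-out jumps.} Either the errors are Gaussian, or the largest absolute entry of $\Delta\Sigma_p^{-1/2}$ tends to zero.
\item\label{C5} \emph{Shrinking break.} For the break $i$ under study, $\omega_i\to0$. The averages of $\bX_j\bX_j^T$ over $(B_i-m,B_i]$ and $(B_i,B_i+m]$ converge to a matrix $Q_i$ whenever $m\to\infty$ and $m/n\to0$.
\end{enumerate}
The rates need only \ref{C1}--\ref{C3}. Condition~\ref{C4} holds automatically when $\Gamma\to0$. Condition~\ref{C5} is the usual device for obtaining a pivotal limit. Since $\omega_i^2/M\le\kappa_i\le\omega_i\|\Gamma\|$, we have $\omega_i\to0$ if and only if $\kappa_i\to0$.

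Let $\mL(u)=\mathbb W(u)-|u|/2$, where $\mathbb W$ is a two-sided standard Brownian motion, and let $\mL_1,\ldots,\mL_s$ be independent copies. Put
\[
\xi_{\max}=\mathop{\rm arg\,max}_{u\in\mR}\mL(u),\qquad
\xi_{\rm mean}=\frac{\int ue^{\mL(u)}du}{\int e^{\mL(u)}du}.
\]
It is known that $\mE\xi_{\max}^2=26$ and $\mE\xi_{\rm mean}^2=16\zeta(3)\approx19.23$, where $\zeta$ is the Riemann zeta function \citep{IH1981,RubinSong1995}.

\subsection{Asymptotic Behavior of the Proposed Procedures}

For $k\in\calT_m$, let $d_i(k)=\min_{0\le l\le m+1}|k_l-B_i|$ and $t(k)=\sum_{i=1}^s\kappa_id_i(k)$. Define
\[
\calN(L)=\{k\in\calT_s:\max_i\kappa_i|k_i-B_i|\le L\},\qquad
T_i(b)=\sum_{j\le b}\bX_j^TJ_{ii}\bX_j-\sum_{j\le B_i}\bX_j^TJ_{ii}\bX_j .
\]
Our signal condition is
\begin{equation}\label{eq:signal}
n\min_{1\le i\le s}\kappa_i\longrightarrow\infty .
\end{equation}

\begin{theorem}\label{thm:main}
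Suppose that \ref{C1}--\ref{C3} and \eqref{eq:signal} hold.
\begin{enumerate}[label=(\alph*)]
\item For some $c>0$, $\ \max_{k\in\calT}\{\ell(k)-\ell(B)+c\,t(k)\}=O_p(1)$.
\item If \ref{C4} also holds, then for every fixed $L$ the bounded Lipschitz distance, with respect to the supremum norm, between the laws of
\[
\{\ell(k)-\ell(B):k\in\calN(L)\}\quad\text{and}\quad\Big\{\sum_{i=1}^s\mL_i(T_i(k_i)):k\in\calN(L)\Big\}
\]
tends to zero.
\end{enumerate}
\end{theorem}

The second process in (b) has exactly the law of the log-likelihood ratio in a Gaussian regression where only the dates are unknown and the jumps have Gram matrix $J$. The breaks may be of different orders of magnitude, and need not shrink.

\begin{theorem}\label{thm:inference}
Suppose that \ref{C1}--\ref{C3} and \eqref{eq:signal} hold, and fix $i$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item Both $\widehat B_i-B_i$ and the diameter of $\mathcal C_i$ are $O_p(1/\kappa_i)$. If $\pi_n\to\infty$ and $\pi_n=o(n\min_l\kappa_l)$, then $\mP(\widehat s=s)\to1$.
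\item Under \ref{C4}, $\liminf_n\mP(B_i\in\mathcal C_i)\ge1-\alpha$. If also $\kappa_i\to0$, the coverage converges to $1-\alpha$.
\item Under \ref{C4} and \ref{C5}, with $\iota_i=\tr(J_{ii}Q_i)$,
\[
\iota_i(\widehat B_i-B_i)\toD\xi_{\max},\qquad \iota_i(\widetilde B_i-B_i)\toD\xi_{\rm mean}.
\]
\end{enumerate}
\end{theorem}

\subsection{Asymptotic Behavior of Quasi-Maximum Likelihood}

Two kinds of confidence sets are used with QML in fixed dimension. The plug-in interval is $\check B_i\pm(c/\widehat a_i+1)$, where $c$ is a fixed quantile and $\widehat a_i=\tr(\widehat\Delta_i\widehat\Sigma_p^{-1}\widehat\Delta_i^T\widehat Q_i)$. Here $\widehat\Delta$ and $\widehat\Sigma_p$ are the QML estimates and $\widehat Q_i$ is the average of $\bX_j\bX_j^T$ over a fitted regime. The likelihood ratio set is $\mathcal C_i$ with $\ell_{\rm Q}$ and $\check B$ in place of $\ell$ and $\widehat B$.

\begin{theorem}\label{thm:qml}
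Suppose that \ref{C1}--\ref{C3} hold and $\sqrt n\min_l\omega_l\to\infty$. Then $\check B_i-B_i=O_p(\omega_i^{-2})$ for every $i$. If \ref{C4} and \ref{C5} also hold, then
\[
\check\iota_i(\check B_i-B_i)\toD\xi_{\max},\qquad
\check\iota_i=\frac{(1-\gamma_n)\{\tr(\Gamma_{ii}Q_i)\}^2}{\tr\{(\Gamma_{ii}+\gamma_nC_{ii})Q_i\}},
\]
and both classical confidence sets cover $B_i$ with probability tending to zero.
\end{theorem}

The Cauchy--Schwarz inequality gives $\check\iota_i\le\iota_i$. The next two remarks, in which the conditions of Theorem~\ref{thm:qml} are assumed for statements about $\check B$, show how large the gap can be.

\begin{remark}[One coefficient changes]
Let $s=1$, $B_1/n\to\tau$ and $\Gamma\to0$. Suppose that the averages of $\bX_j\bX_j^T$ over both regimes tend to $Q_1$. Then $C^{-1}\to\tau(1-\tau)Q_1$, and
\[
\frac{\iota_1}{\check\iota_1}=\frac{M\tr\{(\Gamma Q_1)^2\}}{\{\tr(\Gamma Q_1)\}^2}+o(1).
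\]
If the effect of a single predictor changes, $\Gamma$ has rank one and the ratio tends to $M$. In a regression on an intercept and three factors, the QML error is then asymptotically four times as large as that of $\widehat B$. The estimator $\widehat B$ is not told which predictor is affected.
\end{remark}

\begin{remark}[Aligned breaks]
Let $s=2$, $\omega_1\asymp1$ and $\Delta_2=n^{-a}\Delta_1$. For $0<a<1/4$ the error of $\check B_2$ is of exact order $n^{4a}$. The error of $\widehat B_2$ is $O_p(n^{2a})$ for all $0<a<1/2$, which is the rate available when all coefficients and $\Sigma_p$ are known. The strong break reveals the direction in which to look for the weak one.
\end{remark}

\subsection{Minimax Optimality}

Fix a reference sequence $(B,\Gamma)$, which determines $\kappa_i$, $J$, $T_i$ and $\iota_i$. Let $\calM(k,L)$ be the set of models \eqref{eq:model} with Gaussian errors, dates $k$, any $\Sigma_p>0$, and any coefficients whose Gram matrix $\Gamma'$ satisfies $\|\Gamma'-\Gamma\|\le L/\sqrt n$. The infima below are over all procedures, which may use the reference sequence.

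\begin{theorem}\label{thm:lower}
Suppose that \ref{C2} and \ref{C3} hold, and fix $i$.
\begin{enumerate}[label=(\alph*)]
\item If $n\kappa_i=O(1)$, there are $\eta,L>0$ such that
\[
\liminf_n\ \inf_{\bar B}\ \max_{b\in\{B_i,\,B_i+\lceil\eta n\rceil\}}\ \sup_{\calM(B[b],L)}\mP(|\bar B-b|\ge\eta n/2)\ge\tfrac13 .
\]
\item Assume \eqref{eq:signal}. Let $k\in\calN(L_0)$ for a fixed $L_0$, with $\sum_l|T_l(k_l)|\to\sigma^2>0$. Consider rules that choose between the dates $B$ and $k$. The smallest possible worst-case error probability over $\calM(B,L)\cup\calM(k,L)$ tends to $\Phi(-\sigma/2)$ as $n\to\infty$ and then $L\to\infty$, where $\Phi$ is the standard normal distribution function. Choosing the dates with the larger value of $\ell$ attains this limit.
\item Assume \eqref{eq:signal} and \ref{C5}. For an estimator $\bar B$, let
\[
\mathcal R_n(\bar B)=\max_{b:\ \iota_i|b-B_i|\le L}\ \sup_{\calM(B[b],L)}\mE\min\{\iota_i^2(\bar B-b)^2,\varrho\}.
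\]
Then
\[
\lim_{\varrho\to\infty}\lim_{L\to\infty}\liminf_n\inf_{\bar B}\mathcal R_n(\bar B)
=\lim_{\varrho\to\infty}\lim_{L\to\infty}\limsup_n\mathcal R_n(\widetilde B_i)=16\zeta(3).
\]
\end{enumerate}
\end{theorem}

Part (a) shows that \eqref{eq:signal} is necessary for estimating all break fractions consistently over these neighborhoods. Part (b) identifies $J$ as the exact information for breaks of fixed size as well as shrinking ones.

\begin{remark}
For $r=1$, formula \eqref{eq:J} has the form of the effective squared distance in Deev's formula for the error of Fisher's linear discriminant; see \citet{RaudysYoung2004}. That formula describes one invariant rule. Optimality among invariant rules would not prove Theorem~\ref{thm:lower}, because the Hunt--Stein theorem does not apply to the general linear group. Following the idea of \citet{GiriKiefer1964} for local testing problems in fixed dimension, we use triangular transformations and allocate the signal unevenly over the responses. The allocation \eqref{eq:path} reproduces $J$ exactly.
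\end{remark}

\section{Discussion}\label{sec:discussion}

When the number of equations is proportional to the sample size, estimating the nuisance parameters changes the rate and the limit law of break date estimators. The matrix $J$ describes this effect, and the second log-determinant in \eqref{eq:criterion} restores both efficiency and the classical likelihood ratio calibration.

The results are asymptotic, and we have not studied finite-sample accuracy. They assume temporally independent errors, a constant covariance, a fixed trimming fraction and a bounded $\Gamma$. The lower bounds concern Gaussian errors and unstructured parameters; a known non-Gaussian error law, sparse jumps or a structured covariance may permit better estimators. The confidence sets are not claimed to be valid when \eqref{eq:signal} fails.

\appendix

\section{Mathematical Notation}\label{app:notation}

\begin{enumerate}
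\item The letters $c,K$ denote positive constants that may change from line to line, and $x\lesssim y$ means $x\le Ky$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. We set $q=2+\delta/2$ and write $\gamma$ for $\gamma_n$, $W$ for $W_B$ and $U$ for $U_B$.

\item For $k\in\calT$, let $\mathcal V_k$ be the column space of $(\bX^T,\calX_k)$, and let $P_k^\perp=P_0-U_kU_k^T$ project onto its orthogonal complement. By \ref{C3},
\begin{equation}\label{eq:design}
\text{every $a\in\mathcal V_k$ equals $\bX_j^Tb_l$ on the $l$th segment of $k$, with $|b_l|\lesssim n^{-1/2}|a|$.}
\end{equation}
Hence $C_k$ and $C_k^{-1}$ are bounded. The projection onto any subspace of $\mathcal V_k$ has entries $O(1/n)$, and it maps a unit vector with $o(n)$ nonzero entries to a vector of norm $o(1)$.

\item Put $\Gamma^\circ=C^{-1/2}\Gamma C^{-1/2}$, $\Theta=(1-\gamma)\Gamma^\circ(I+\Gamma^\circ)^{-1}$ and $R=\gamma I+\Theta$. Then $0\le\Theta\le(1-\gamma-c)I$ and $I-R=(1-\gamma)(I+\Gamma^\circ)^{-1}$.

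\item Put $\psi(x)=-(1-\gamma)\log\{1-x/(1-\gamma)\}-\gamma\log(1+x/\gamma)$, so that $\ell(k)=\frac n2\tr\psi(R_k-\gamma I)$. We have $\psi'(x)=xh(x)$, where $h(x)=(\gamma+x)^{-1}+(1-\gamma-x)^{-1}\ge4$. Direct calculation gives
\begin{equation}\label{eq:identities}
h(\Theta)=\{R(I-R)\}^{-1},\qquad C^{1/2}\Theta^2h(\Theta)C^{1/2}=J,\qquad C^{1/2}\Theta=\Gamma\mathsf T,
\end{equation}
where $\mathsf T=(1-\gamma)C^{-1/2}(I+\Gamma^\circ)^{-1}$ and its inverse are bounded.

\item For $k\in\calT$, let $k^{(i)}$ be a point of $\{k_0,\ldots,k_{m+1}\}$ nearest to $B_i$. Let $D_i\in\mR^{n\times M}$ have $j$th row $\bX_j^T(\one\{j>k^{(i)}\}-\one\{j>B_i\})$, and put $D=D(k)=(D_1,\ldots,D_s)$. The columns of $\calX_B+D$ lie in $\mathcal V_k$, so
\begin{equation}\label{eq:WD}
P_k^\perp W=-P_k^\perp D.
\end{equation}
If $k\in\calT_s$ and all $d_i(k)=o(n)$, then $k^{(i)}=k_i$, $\calX_k=\calX_B+D$, and the $D_i$ have disjoint supports.

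\item When studying $H$ we take $\Sigma_p=I_p$ and $\beta_{(1)}=0$, by invariance. The $l$th column of $P_0\bY^T$ is then $\sy_l=Ua_l+P_0\sz_l$, where $\sz_l=(z_{1l},\ldots,z_{nl})^T$ and $a_l$ is the $l$th column of $\sqrt nC^{-1/2}\Delta$. Thus $\sum_la_la_l^T=n\Gamma^\circ$. With $\alpha_l=1+|a_l|$ we have $\sum_l\alpha_l^2\lesssim n$.

Under \ref{C4} we may assume $\max_l\alpha_l=o(\sqrt n)$. For Gaussian errors, first rotate the responses so that the rows of $\Delta$ lie in the span of $r$ orthonormal cosine vectors, whose entries are $O(p^{-1/2})$.
\end{enumerate}

\section{Technical Lemmas}\label{app:lemmas}

Under \ref{C1}, for deterministic $a$ and $A$,
\begin{equation}\label{eq:moments}
\|a^T\sz_l\|_{L_{2q}}\lesssim|a|,\qquad\|\sz_l^TA\sz_l-\tr A\|_{L_q}\lesssim\|A\|_F .
\end{equation}
These are Rosenthal's inequality and Lemma~B.26 of \citet{BS2010}. We apply them conditionally, and write $\mE_l$ for expectation given $\sz_1,\ldots,\sz_l$.

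The first lemma is an isotropic law in the sense of \citet{KnowlesYin2017}. We need it with a signal of order one, few moments and no logarithmic loss, so we prove it directly. The proof adds one response at a time, a device that \citet{LPZ2026} use for Hotelling's statistic.

\begin{lemma}\label{lem:iso}
Under \ref{C1}--\ref{C3} there is an event $\calE$, with $\mP(\calE)\to1$, on which $H$ has rank $p$ and
\[
H=\gamma P_0+U\Theta U^T+n^{-1/2}\Xi .
\]
The symmetric matrix $\Xi=P_0\Xi P_0$, set to zero off $\calE$, satisfies $\|a^T\Xi b\|_{L_q}\lesssim|a||b|$ for all deterministic $a,b\in\mR^n$. The same holds, uniformly in $l\le p$, if $H$, $\gamma$ and $\Gamma$ are computed from the first $l$ responses only.
\end{lemma}

\begin{proof}
Start from $\Pi_0=P_0-UU^T$, $F_0=0\in\mR^{n\times r}$ and $G_0=0\in\mR^{r\times r}$. Put
\[
w_l=\Pi_{l-1}\sz_l,\qquad\rho_l=|w_l|^2,\qquad v_l=a_l+(U-F_{l-1})^T\sz_l,\qquad\nu_l=n-M-r-l+1,
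\]
and, as long as $\rho_l>0$,
\begin{equation}\label{eq:recursion}
\Pi_l=\Pi_{l-1}-\frac{w_lw_l^T}{\rho_l},\qquad F_l=F_{l-1}+\frac{w_lv_l^T}{\rho_l},\qquad G_l=G_{l-1}+\frac{v_lv_l^T}{\rho_l}.
\end{equation}
The $w_l$ are orthogonal to each other and to $U$. Hence $\Pi_{l-1}$ is a projection of rank $\nu_l\asymp n$, and
\[
\Pi_l(U-F_l)=0,\qquad(U-F_l)^T(U-F_l)=I+G_l .
\]
Also $(U-F_{j-1})^T\sy_j=v_j$, $w_j^T\sy_j=\rho_j$, and $w_l^T\sy_j=0$ for $l>j$. So $\sy_1,\ldots,\sy_p$ are linearly independent and orthogonal to the columns of $\Pi_p$ and $U-F_p$. Counting dimensions,
\begin{equation}\label{eq:Hformula}
P_0-H=\Pi_p+(U-F_p)(I+G_p)^{-1}(U-F_p)^T.
\end{equation}

Let $\bar G_l=\nu_l^{-1}(\nu_0I+\sum_{j\le l}a_ja_j^T)-I$, and fix a constant $K_1\ge1+\max_l\|\bar G_l\|$. Call step $l$ \emph{active} if $\rho_j\ge\nu_j/2$ and $\|G_j\|\le K_1$ for all $j<l$. Let $\chi_l^-$ indicate this event, let $\chi_l=\chi_l^-\one\{\rho_l\ge\nu_l/2\}$, and let $\calE$ be the event that step $p+1$ is active. On an active step define
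\[
x_l=\rho_l/\nu_l-1,\qquad\eta_l=\chi_l\nu_l/\rho_l-1 ,
\]
with $\eta_l=-1$ if $\chi_l=0$. Conditionally on the past, \eqref{eq:moments} and elementary inequalities give
\begin{equation}\label{eq:eta}
\|x_l\|_{L_q}\lesssim n^{-1/2},\qquad|\eta_l|\le\min(1,2|x_l|),\qquad|\eta_l+x_l|\lesssim|x_l|\min(1,|x_l|).
\end{equation}

Let each of $f,g$ be a coordinate of $v_l$, or $a^Tw_l$ for a deterministic unit vector $a$. On an active step these are affine in $\sz_l$, with constant term at most $\alpha_l$ and a coefficient vector of bounded norm. Consider
\[
\epsilon_l=\chi_l\frac{fg}{\rho_l}-\chi_l^-\frac{\mE_{l-1}fg}{\nu_l}
=\frac{\chi_l^-}{\nu_l}\big\{(1+\eta_l)(fg-\mE_{l-1}fg)+\eta_l\mE_{l-1}fg\big\}.
\]
By \eqref{eq:moments}, \eqref{eq:eta} and $\alpha_l\lesssim\sqrt n$, we have $\|\epsilon_l\|_{L_q}\lesssim\alpha_l/n$. Also
\[
|\mE_{l-1}\epsilon_l|=\chi_l^-|\mE_{l-1}fg\eta_l|/\nu_l\lesssim\alpha_l^2n^{-3/2}.
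\]
For bounded deterministic weights $c_j$, the inequalities of Doob, Burkholder and Minkowski yield
\begin{equation}\label{eq:errors}
\Big\|\max_{l\le p}\Big|\sum_{j\le l}c_j\epsilon_j\Big|\Big\|_{L_q}\lesssim n^{-1}\Big(\sum_j\alpha_j^2\Big)^{1/2}+n^{-3/2}\sum_j\alpha_j^2\lesssim n^{-1/2}.
\end{equation}

Now $\mE_{l-1}w_lw_l^T=\Pi_{l-1}$, $\mE_{l-1}w_lv_l^T=0$ and $\mE_{l-1}v_lv_l^T=a_la_l^T+I+G_{l-1}$. If the increments in \eqref{eq:recursion} were replaced by these expectations divided by $\nu_l$, then $\Pi_l/\nu_{l+1}$ and $F_l$ would be constant, and $\nu_l(I+G_l)$ would increase by $a_la_l^T$ at step $l$. On $\{\chi_l=1\}$ the deviations from this solution are weighted sums as in \eqref{eq:errors}. So for unit vectors $a,b$,
\begin{equation}\label{eq:three}
\Big\|\max_l\chi_l\Big\{\Big|a^T\Pi_lb-\frac{\nu_{l+1}}{\nu_1}a^T\Pi_0b\Big|+|F_l^Ta|+\|G_l-\bar G_l\|\Big\}\Big\|_{L_q}\lesssim n^{-1/2}.
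\end{equation}
The event $\calE$ can fail only if $x_l<-1/2$ at an active step, or $\|G_l-\bar G_l\|>1$ at a step with $\chi_l=1$. Therefore $\mP(\calE^c)\lesssim n^{1-q/2}\to0$.

Finally, $\nu_{p+1}/\nu_1=1-\gamma+O(1/n)$ and $(I+\bar G_p)^{-1}=I-R+O(1/n)$. Insert \eqref{eq:three} in \eqref{eq:Hformula}, using $\|F_p\|^2\le K_1$ on $\calE$. This gives $P_0-H=(1-\gamma)\Pi_0+U(I-R)U^T-n^{-1/2}\Xi$ with the stated bound, which is the claim. The argument may be stopped at any $l\le p$.
\end{proof}

\begin{lemma}\label{lem:clt}
Assume \ref{C1}--\ref{C4}. Let $A\in\mR^{n\times r}$ be deterministic, with bounded norm and $o(n)$ nonzero rows. If $\tr\{A^TA\,R(I-R)\}\to\sigma^2$, then $\tr(U^T\Xi A)\toD N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
By \eqref{eq:design}, $A^T(I-\Pi_0)A=o(1)$. By \eqref{eq:Hformula}, $\Pi_0\Xi U=\sqrt nF_p(I+G_p)^{-1}$ on $\calE$. With $\tilde A=A(I-R)$ and $\phi_l=v_l^T\tilde A^Tw_l$, it follows that
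\[
\tr(U^T\Xi A)=\sqrt n\tr(\tilde A^TF_p)+o_p(1)=\sqrt n\sum_l\chi_l^-\frac{\phi_l(1+\eta_l)}{\nu_l}+o_p(1).
\]
All estimates below are on active steps and uniform in $l$. Write
\[
\phi_l=b_l^T\sz_l+\sz_l^T\mathsf B_l\sz_l,\qquad b_l=\Pi_{l-1}\tilde Aa_l,\qquad\mathsf B_l=\Pi_{l-1}\tilde A(U-F_{l-1})^T.
\]
The matrix $\mathsf B_l$ has bounded rank and norm, and $\mathsf B_l^2=0$. Hence $\mE_{l-1}\phi_l=0$ and, conditionally, $\|\phi_l\|_{L_q}\lesssim\alpha_l$.

\emph{The terms containing $\eta_l$.} Since $q>2$, H\"older's inequality and \eqref{eq:eta} give $\mE_{l-1}(\phi_l\eta_l)^2=o(\alpha_l^2)$. So the sum of these terms, after conditional centering, is $o_p(1)$. Since $\sum_l\alpha_l\lesssim n$, it remains to show that $\mE_{l-1}\phi_l\eta_l=o(\alpha_ln^{-1/2})$ in $L_1$.

By \eqref{eq:eta}, $\|\eta_l+x_l\|_{L_2}=o(n^{-1/2})$, so we may replace $\eta_l$ by $-x_l$. With $\mu=(\mE z_{jl}^3)_{j\le n}$,
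\[
\nu_l\,\mE_{l-1}\phi_lx_l=\sum_j\mu_j(b_l)_j(\Pi_{l-1})_{jj}+O(1),
\]
where the $O(1)$ term is the covariance of $\sz_l^T\mathsf B_l\sz_l$ and $\rho_l$. By \eqref{eq:three}, the vector with entries $(\Pi_{l-1})_{jj}-\nu_l/\nu_1$ has norm $O(1)$ in $L_2$. Also $\mu^Tb_l=(\nu_l/\nu_1)\mu^T\Pi_0\tilde Aa_l+O(\alpha_l)$ in $L_2$. The entries of $\Pi_0\mu$ are bounded, and $\tilde Aa_l$ has $\ell_1$-norm $o(\alpha_l\sqrt n)$. The last display is therefore $o(\alpha_l\sqrt n)$ in $L_1$, as required.

\emph{The main term.} We have
\[
\mE_{l-1}\phi_l^2=|b_l|^2+\|\mathsf B_l\|_F^2+\sum_j(\mE z_{jl}^4-3)(\mathsf B_l)_{jj}^2+2\sum_j\mu_j(b_l)_j(\mathsf B_l)_{jj}.
\]
By \eqref{eq:three}, the largest row norm of $U-F_{l-1}$ is $O(n^{1/q-1/2})$ in $L_q$. So $\sum_j(\mathsf B_l)_{jj}^2\to0$ in $L_1$, and the last two sums are $o(\alpha_l)$ in $L_1$. The first two terms add up to
\[
\tr\{\tilde A^T\Pi_{l-1}\tilde A\,(a_la_l^T+I+G_{l-1})\},
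\]
and $\tilde A^T\Pi_{l-1}\tilde A=(\nu_l/n)\tilde A^T\tilde A+o(1)$ in $L_1$. By \eqref{eq:errors} and \eqref{eq:three}, the total conditional variance is
\[
\tr\Big\{\tilde A^T\tilde A\sum_l\chi_l^-\frac{\mE_{l-1}v_lv_l^T}{\nu_l}\Big\}+o_p(1)=\tr\{\tilde A^T\tilde A\,R(I-R)^{-1}\}+o_p(1)=\sigma^2+o_p(1).
\]
Lyapunov's condition holds because $n^{-q/2}\sum_l\alpha_l^q\lesssim(\max_l\alpha_l/\sqrt n)^{q-2}\to0$. The martingale central limit theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:max}
Let $N$ be a random seminorm on $\mR^n$ with $\|N(a)\|_{L_q}\le|a|$ for deterministic $a$. For $v\in[-1,1]^n$, let $v_{\mathcal I}$ be $v$ with the entries outside $\mathcal I$ set to zero. For any interval $\mathcal I_0$, the maximum of $N(v_{\mathcal I})$ over intervals $\mathcal I\subset\mathcal I_0$ has $L_q$-norm at most $K|\mathcal I_0|^{1/2}$.
\end{lemma}

\begin{proof}
Each $\mathcal I$ is a disjoint union of dyadic blocks of $\mathcal I_0$, with at most two of each length $2^j\le|\mathcal I_0|$. The maximum over the blocks of length $2^j$ has $L_q$-norm at most $(|\mathcal I_0|2^{-j})^{1/q}2^{j/2}$. Sum over $j$, using $q>2$.
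\end{proof}

We use this lemma to control $\Xi$ on all relevant vectors at once. Fix bounded positive scales $\lambda_1,\ldots,\lambda_s$. Let $v$ range over the columns of $\bX^T$. Let $\mathcal A$ consist of the vectors $n^{-1/2}v_{\mathcal I}$ for all intervals $\mathcal I$, and the vectors $\lambda_i^{1/2}(1+\lambda_i|\mathcal I|)^{-3/4}v_{\mathcal I}$ for all $i$ and all intervals of the form $(b,B_i]$ or $(B_i,b]$.

For vectors of the second kind, the intervals with $2^j\le1+\lambda_i|\mathcal I|<2^{j+1}$ contribute $O(2^{-j/4})$ in Lemma~\ref{lem:max}. Hence $\|\max_{a\in\mathcal A}N(a)\|_{L_q}\le K$. Apply this first to $b\mapsto|a^T\Xi b|$ and then to $a\mapsto\max_{b\in\mathcal A}|a^T\Xi b|$. We obtain
\[
\Upsilon:=1+\max_{a,b\in\mathcal A}|a^T\Xi b|=O_p(1).
\]
Let $\tn{a}$ be the least $\ell_1$-norm of the coefficients in a representation of $a$ as a linear combination of elements of $\mathcal A$. For a matrix, take the maximum over its columns. For matrices with a bounded number of columns, the definition and \eqref{eq:design} give
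\begin{equation}\label{eq:gauge}
\|A^T\Xi A'\|\lesssim\Upsilon\,\tn{A}\,\tn{A'},\qquad
\tn{a}\lesssim|a|\ \ (a\in\mathcal V_k),\qquad
\tn{D_i}\lesssim\lambda_i^{-1/2}(1+\lambda_id_i)^{3/4}.
\end{equation}

\begin{lemma}\label{lem:geometry}
Assume \ref{C2} and \ref{C3}. Let $b$ be an $r\times r$ matrix with block rows $b_1,\ldots,b_s\in\mR^{M\times r}$. For all $k\in\calT$,
\[
c\sum_i(d_i(k)-m_0)\|b_i\|_F^2\le\|P_k^\perp Wb\|_F^2\le\|Db\|_F^2\le K\sum_id_i(k)\|b_i\|_F^2 .
\]
\end{lemma}

\begin{proof}
The upper bounds follow from \eqref{eq:WD}. For the lower bound put $m_i=\min(d_i,\lfloor\varepsilon n/2\rfloor)\ge cd_i$. The windows $(B_i-m_i,B_i+m_i]$ are disjoint, and each lies in one segment of $k$. The matrix $P_k^\perp Wb$ is the residual of $\calX_Bb$ after projection on $\mathcal V_k$. So for some matrix $g$ its rows are $\bX_j^Tg$ on the left half of the $i$th window and $\bX_j^T(g+b_i)$ on the right half. If $m_i\ge m_0$, then by \ref{C3} this window contributes at least $cm_i(\|g\|_F^2+\|g+b_i\|_F^2)\ge cm_i\|b_i\|_F^2/2$.
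\end{proof}

\section{Proof of Theorem \ref{thm:main} and Theorem \ref{thm:inference}}\label{app:main}

\subsection{An expansion valid for all segmentations}

Take $\lambda_i=\kappa_i$ in \eqref{eq:gauge}, and work on $\calE\cap\{\Upsilon\le n^{1/4}\}$. For $k\in\calT$ put $t=t(k)$ and
\[
E=P_k^\perp U=-n^{-1/2}P_k^\perp DC^{1/2},\qquad S=E^TE,\qquad\tilde U=U-E=U_kU_k^TU,\qquad e_k=\tn{E}+\|E\|.
\]
The columns of $U$ and $\tilde U$ lie in $\mathcal V_B$ and $\mathcal V_k$, so $e_k\lesssim1$. By \eqref{eq:identities}, $\sqrt nE\Theta=P_k^\perp W\Gamma\mathsf T$. Lemma~\ref{lem:geometry} and \eqref{eq:gauge} give
\begin{equation}\label{eq:ETheta}
ct-K\le n\|E\Theta\|_F^2\le Kt,\qquad
\sqrt n\,\tn{E\Theta}\lesssim\tn{D\Gamma}+\|D\Gamma\|\lesssim(1+t)^{3/4}.
\end{equation}

By Lemma~\ref{lem:iso}, $R_k-\gamma I=\Theta_k+n^{-1/2}N_k$, where $\Theta_k=U_k^TU\Theta U^TU_k$ and $N_k=U_k^T\Xi U_k$. The spectrum of $\Theta_k$ lies in $[0,\|\Theta\|]$, and $\|N_k\|\lesssim\Upsilon$. Taylor's formula gives
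\begin{equation}\label{eq:taylor}
\ell(k)=\frac n2\tr\psi(\Theta_k)+\frac{\sqrt n}2\tr\{\psi'(\Theta_k)N_k\}+g_k,\qquad|g_k|\lesssim\Upsilon^2.
\end{equation}
For $k\in\calT_s$, the integral form of the remainder also gives
\begin{equation}\label{eq:gdiff}
|g_k-g_B|\lesssim\Upsilon^2\|\Theta_k-\Theta\|+\Upsilon\|N_k-N_B\|.
\end{equation}

\emph{The deterministic term.} The matrices $\Theta_k$ and $\Theta'=\Theta-\Theta^{1/2}S\Theta^{1/2}$ have the same nonzero eigenvalues, and $0\le\Theta'\le\Theta$. The function $\psi(x)-2x^2$ is nondecreasing on $[0,1-\gamma)$. Hence
\begin{equation}\label{eq:drift}
\mathcal D_k:=\tr\psi(\Theta)-\tr\psi(\Theta_k)\ge2(\tr\Theta^2-\tr\Theta'^2)\ge2\tr\{\Theta(\Theta-\Theta')\}=2\|E\Theta\|_F^2 .
\end{equation}
Moreover $\|\Theta-\Theta'\|_F^2=\tr(S\Theta S\Theta)\le\|E\|^2\|E\Theta\|_F^2$. A Taylor expansion at $\Theta$ therefore gives
\begin{equation}\label{eq:drift2}
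\mathcal D_k=\tr\{S\Theta^2h(\Theta)\}+O(\|E\|^2\|E\Theta\|_F^2).
\end{equation}

\emph{The linear term.} Since $\tilde U^T\tilde U=I-S$,
\[
U_k\psi'(\Theta_k)U_k^T=\tilde U\,\Theta\,h((I-S)\Theta)\,\tilde U^T.
\]
The $r\times r$ matrix $(I-S)\Theta$ is bounded and has its spectrum in $[0,\|\Theta\|]$. By Cramer's rule the two resolvents that define $h$ are bounded at this matrix. So $h((I-S)\Theta)=h(\Theta)+O(\|E\|\|E\Theta\|)$. Substituting $\tilde U=U-E$ and using \eqref{eq:gauge},
\[
\tr\{\psi'(\Theta_k)N_k\}-\tr\{\psi'(\Theta)N_B\}=-2\tr\{U^T\Xi E\psi'(\Theta)\}+O\big(\Upsilon\tn{E}\,\tn{E\Theta}+\Upsilon\|E\|\|E\Theta\|\big).
\]
Together with \eqref{eq:ETheta} and \eqref{eq:taylor}, this gives, uniformly on $\calT$,
\begin{equation}\label{eq:master}
\ell(k)-\ell(B)=-\frac n2\mathcal D_k-\sqrt n\tr\{U^T\Xi E\psi'(\Theta)\}+O\{\Upsilon e_k(1+t)^{3/4}\}+g_k-g_B .
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}

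(a) By \eqref{eq:ETheta} and \eqref{eq:drift}, the right side of \eqref{eq:master} is at most
\[
-ct+K\Upsilon^2(1+t)^{3/4}\le-ct/2+K\Upsilon^8 .
\]

(b) All statements are uniform on $\calN(L)$. There $t=O(1)$ and $d_i=o(n)$, and $e_k\lesssim(n\min_i\kappa_i)^{-1/2}\to0$ by \eqref{eq:gauge}. The terms in \eqref{eq:taylor} do not depend on the choice of the orthonormal basis $U_k$, so we may use $\tilde U(I-S)^{-1/2}$. Then $\Theta_k-\Theta=o(1)$ and $N_k-N_B=o_p(1)$, and \eqref{eq:gdiff} gives $g_k-g_B=o_p(1)$.

The matrix $DC^{1/2}\Theta=D\Gamma\mathsf T$ is bounded and has $o(n)$ nonzero rows. Its projection on $\mathcal V_k$ is therefore $o(1)$, both in norm and in $\tn{\cdot}$. So $-\sqrt nE\Theta$ may be replaced by $DC^{1/2}\Theta$ in \eqref{eq:drift2} and \eqref{eq:master}. By \eqref{eq:identities},
\begin{equation}\label{eq:local}
\ell(k)-\ell(B)=-\tfrac12\tr(JD^TD)+\tr\{U^T\Xi A(k)\}+o_p(1),\qquad A(k)=D(k)C^{1/2}\psi'(\Theta).
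\end{equation}
The two leading terms are sums of functions of the separate coordinates $k_i$, and $\tr(JD^TD)=\sum_i|T_i(k_i)|$. Again by \eqref{eq:identities},
\begin{equation}\label{eq:cov}
\tr\{A(k)^TA(k')R(I-R)\}=\tr\{JD(k)^TD(k')\}=\sum_i\operatorname{Cov}\{\mathbb W(T_i(k_i)),\mathbb W(T_i(k_i'))\}.
\end{equation}
Lemma~\ref{lem:clt} and the Cram\'er--Wold device, applied along subsequences, prove the assertion on any subset of $\calN(L)$ of bounded cardinality.

For $\eta>0$, split the range of each $k_i$ into $O(1/\eta)$ blocks of diameter at most $\eta/\kappa_i$. By Lemmas~\ref{lem:iso} and~\ref{lem:max}, the oscillation of $\tr\{U^T\Xi A(k)\}$ as $k_i$ runs over one block has $L_q$-norm $O(\eta^{1/2})$. The largest oscillation thus has $L_q$-norm $O(\eta^{1/2-1/q})$. The same bound holds for the Brownian process, and the drift oscillates by $O(\eta)$. Letting $\eta\to0$ proves (b). \qed

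\begin{remark}\label{rem:m0}
The condition on short intervals in \ref{C3} was used only for the first inequality in \eqref{eq:ETheta}. It is not needed for (b). For (a) it suffices to have it at the $i$th break with $m_0=O(1/\kappa_i)$.
\end{remark}

\subsection{Proof of Theorem \ref{thm:inference}}

(a) By Theorem~\ref{thm:main}(a), the maximum of $t(k)$ over $\{k\in\calT_s:\ell(k)\ge\ell(B)-c_\alpha\}$ is $O_p(1)$. By \eqref{eq:signal}, a bounded $t(k)$ forces $d_i(k)=o(n)$ for all $i$, and then $d_i(k)=|k_i-B_i|$. This gives both rates.

For $m>s$, we have $\max_{\calT_m}\ell\le\ell(B)+O_p(1)$, and the extra penalty diverges. For $m<s$, some $d_i(k)$ is at least $\varepsilon n/2$. So $\max_{\calT_m}\ell\le\ell(B)-cn\min_i\kappa_i+O_p(1)$, and this loss exceeds the penalty saved. Hence $\mP(\widehat s=s)\to1$.

(b) The set $\mathcal C_i$ covers $B_i$ if and only if $\max_{\calT_s}\ell-\max_{k\in\calT_s:k_i=B_i}\ell\le c_\alpha$. Both maxima are at least $\ell(B)$, so they are attained in $\calN(L)$ with probability close to one when $L$ is large. On $\calN(L)$ their difference is a Lipschitz functional. Its value at the Gaussian process of Theorem~\ref{thm:main}(b) is
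\[
\max_{\kappa_i|b-B_i|\le L}\mL_i(T_i(b))\le\sup_u\mL_i(u).
\]
The supremum is the larger of two independent standard exponential variables. Its distribution function $(1-e^{-x})^2$ is continuous and equals $1-\alpha$ at $c_\alpha$. This proves the inequality. If $\kappa_i\to0$, the points $T_i(b)$ have mesh $O(\kappa_i)$ and, by \ref{C3}, extend beyond $\pm cL$. Letting $L\to\infty$ gives equality.

(c) Under \ref{C5}, $\iota_i\asymp\kappa_i\to0$ and $T_i(B_i+\lfloor u/\iota_i\rfloor)\to u$ locally uniformly. By \eqref{eq:local} and the proof of Theorem~\ref{thm:main}(b), the process
\[
u\longmapsto\ell(\widehat B[B_i+\lfloor u/\iota_i\rfloor])-\ell(\widehat B[B_i])
\]
converges weakly to $\mL$ on compact sets. Its maximizer $\iota_i(\widehat B_i-B_i)$ is tight. The argmax theorem \citep[Theorem~3.2.2]{VW1996} gives the first limit.

With probability tending to one, the other coordinates of $\widehat B$ are at distance at least $\varepsilon n/2$ from $B_i$. Then $t(\widehat B[b])\ge c\kappa_i|b-B_i|$ for every admissible $b$. Also $\ell(\widehat B[B_i])-\ell(B)=O_p(1)$. Theorem~\ref{thm:main}(a) therefore bounds the displayed process by $-c|u|+O_p(1)$ on its whole domain. The tails of both sums defining $\iota_i(\widetilde B_i-B_i)$ are thus uniformly negligible, and the second limit follows by continuous mapping. \qed

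\section{Proof of Theorem \ref{thm:qml}}\label{app:qml}

Take $\lambda_l=\omega_l^2$ in \eqref{eq:gauge}. Put $\Omega=(1-\gamma)P_0-U\Theta U^T$, which equals $(1-\gamma)(I+W\Gamma W^T/n)^{-1}$ on the range of $P_0$. Define
\[
\Omega_k=n^{-1}\calX_k^T\Omega\calX_k,\qquad\Xi_k=n^{-1}\calX_k^T\Xi\calX_k,\qquad\mathsf M_k=n^{-1}\Gamma^{1/2}W^TP_k^\perp W\Gamma^{1/2}.
\]
The matrices $\Omega_k$, $\Omega_k^{-1}$ and $\mathsf M_k$ are bounded, and $\|\Xi_k\|\lesssim\Upsilon$. The identities of Woodbury and Sylvester give
\[
\det\{U_k^T(I+W\Gamma W^T/n)^{-1}U_k\}=\det(I+\mathsf M_k)/\det(I+\Gamma^\circ).
\]
So on $\calE$, for $k\in\calT_s$ and up to a constant,
\begin{equation}\label{eq:qsplit}
\ell_{\rm Q}(k)=-\frac n2\log\det(I+\mathsf M_k)-\frac n2\log\det(I-n^{-1/2}\Omega_k^{-1}\Xi_k).
\end{equation}

\emph{A preliminary rate.} The last term of \eqref{eq:qsplit} is $O_p(\sqrt n)$ uniformly in $k$, and $\mathsf M_B=0$. The $l$th block row of $\Gamma^{1/2}$ has squared Frobenius norm $\omega_l$. Lemma~\ref{lem:geometry} gives $n\log\det(I+\mathsf M_k)\ge c\sum_l\omega_ld_l-K$. Since $\sqrt n/\omega_l=o(n)$, with probability close to one for large $L$, every $k$ with $\ell_{\rm Q}(k)\ge\ell_{\rm Q}(B)$ belongs to
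\[
\calN'=\{k\in\calT_s:\omega_l|k_l-B_l|\le L\sqrt n\text{ for all }l\}.
\]
Fix $i$. We compare $k\in\calN'$ with $k'=k[B_i]$, uniformly in $k$. Let $\bar D_i=\calX_k-\calX_{k'}$, which is $D_i$ padded with zero blocks.

\emph{The deterministic increment.} Let $\bar\calX_k=(\bX^T,\calX_k)$, $V_k=(\bar\calX_k^T\bar\calX_k/n)^{-1}$ and $b_k=\bar\calX_k^TD\Gamma^{1/2}/n$. By \eqref{eq:WD},
\[
n\mathsf M_k=\sum_l\Gamma^{1/2}\bar D_l^T\bar D_l\Gamma^{1/2}-n\,b_k^TV_kb_k .
\]
On $\calN'$,
\[
\|b_k\|\lesssim n^{-1}\sum_ld_l\omega_l^{1/2}\lesssim\max_l(n\omega_l)^{-1/2}=o(n^{-1/4})=o(\omega_i^{1/2}).
\]
Passing from $k'$ to $k$ changes only $d_i$ rows of $\bar\calX_k$ and $D$. So $\|b_k-b_{k'}\|\lesssim d_i\omega_i^{1/2}/n$ and $\|V_k-V_{k'}\|\lesssim d_i/n$. It follows that
\[
n(\mathsf M_k-\mathsf M_{k'})=\Gamma^{1/2}\bar D_i^T\bar D_i\Gamma^{1/2}+o(d_i\omega_i).
\]
As $\mathsf M_k\to0$ on $\calN'$, the first term of \eqref{eq:qsplit} changes by $-\frac12\tr(\Gamma_{ii}D_i^TD_i)+o(d_i\omega_i)$.

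\emph{The random increment.} The entries of $\Omega\calX_k$ are bounded, by \eqref{eq:design}. Hence $\|\Omega_k-\Omega_{k'}\|\lesssim d_i/n$ and $\Omega_k=\Omega_B+o(1)$, where $\Omega_B=C^{-1/2}(I-R)C^{-1/2}$. By \eqref{eq:gauge}, $\tn{D_l}\lesssim\sqrt n(\sqrt n\omega_l)^{-1/4}=o(\sqrt n)$ on $\calN'$. Thus
\[
n(\Xi_k-\Xi_{k'})=\bar D_i^T\Xi W+W^T\Xi\bar D_i+o_p(\sqrt n)\tn{D_i}.
\]
View the last term of \eqref{eq:qsplit} as a function of $(\Omega_k,\Xi_k)$. Its derivative in $\Omega_k$ is $O_p(\sqrt n)$, and its derivative in $\Xi_k$ is $\frac{\sqrt n}2\{\Omega_B^{-1}+o_p(1)\}$. Since $d_i/\sqrt n=o(d_i\omega_i)$, we conclude that
\begin{equation}\label{eq:qlocal}
\ell_{\rm Q}(k)-\ell_{\rm Q}(k')=-\tfrac12\tr(\Gamma_{ii}D_i^TD_i)+\tr\{U^T\Xi\bar D_iC^{1/2}(I-R)^{-1}\}+o_p(1)(d_i\omega_i+\tn{D_i}).
\end{equation}

\emph{Rate and limit law.} Put $x=\omega_i^2d_i$. By \ref{C3} and \eqref{eq:gauge}, $\omega_i$ times \eqref{eq:qlocal} is at most $-\{c-o_p(1)\}x+O_p(1)(1+x)^{3/4}$. It is nonnegative at $k=\check B$, so $\omega_i^2|\check B_i-B_i|=O_p(1)$.

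Now assume \ref{C4} and \ref{C5}. Put $\mathsf G=C^{1/2}R(I-R)^{-1}C^{1/2}=(\Gamma+\gamma C)/(1-\gamma)$ and $\vartheta=\tr(\Gamma_{ii}Q_i)/\tr(\mathsf G_{ii}Q_i)\asymp\omega_i$. Multiply \eqref{eq:qlocal} by $\vartheta$ and set $k_i=B_i+\lfloor u/\check\iota_i\rfloor$. The drift tends to $-|u|/2$. The variance given by Lemma~\ref{lem:clt} is $\vartheta^2\tr(\mathsf G_{ii}D_i^TD_i)\to|u|$, and increments over disjoint intervals have zero limiting covariance. Tightness follows from Lemma~\ref{lem:max} as before. So the process converges weakly to $\mL$ on compact sets, uniformly in the other coordinates of $k\in\calN'$. The argmax theorem gives the limit law.

\emph{Coverage.} The QML estimates satisfy $\widehat\Delta\widehat\Sigma_p^{-1}\widehat\Delta^T=C_k^{1/2}R_k(I-R_k)^{-1}C_k^{1/2}$ at $k=\check B$, and $R_k\ge\{\gamma-o_p(1)\}I$ uniformly in $k$. Thus $1/\widehat a_i=O_p(1)$, whereas $|\check B_i-B_i|\to\infty$ in probability. The plug-in interval therefore has vanishing coverage.

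For the likelihood ratio set, let $k'$ maximize $\ell_{\rm Q}$ subject to $k_i'=B_i$. Then $\ell_{\rm Q}(k')\ge\ell_{\rm Q}(B)$, so $k'\in\calN'$ with high probability. By the convergence just proved, $\vartheta\{\ell_{\rm Q}(\check B)-\ell_{\rm Q}(k')\}$ is bounded below by a variable converging in law to $\max_{|u|\le1}\mL(u)$, which is positive almost surely. As $\vartheta\to0$, the difference exceeds $c_\alpha$ with probability tending to one. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{Necessity of the signal condition}

Take $\Sigma_p=I_p$ and $\beta_{(1)}=0$, and let the columns of $\Delta$ be independent $N(0,\Gamma/p)$ vectors. Then $\mP(\|\Delta\Delta^T-\Gamma\|>L/\sqrt n)\le K/L^2$. Under dates $k$, the columns of $\bY^T$ are independent $N(0,I+\calX_k\Gamma\calX_k^T/p)$ vectors.

For $k=B$ and $k=B[B_i+\lceil\eta n\rceil]$, these covariance matrices lie between $I$ and $KI$. Their difference is $(D\Gamma\calX_k^T+\calX_B\Gamma D^T)/p$ with $D=\calX_k-\calX_B$, and its squared Frobenius norm is $O(\eta\kappa_i)$. The Kullback--Leibler divergence between the two mixtures is therefore $O(\eta n\kappa_i)=O(\eta)$. By Pinsker's inequality, any rule for choosing between the two dates has worst-case error at least $\frac12-K\sqrt\eta-K/L^2$. An estimator yields such a rule by choosing the nearer date. Taking $\eta$ small and $L$ large proves (a).

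\subsection{A least favorable prior}

From now on assume \eqref{eq:signal}. For $0\le u\le\gamma$ define
\begin{equation}\label{eq:path}
\begin{aligned}
\Gamma(u)&=C^{1/2}\{(1-u)(I-uR/\gamma)^{-1}-I\}C^{1/2},\\
\dot\Gamma(u)&=\gamma^{-1}C^{1/2}\Theta(I-uR/\gamma)^{-2}C^{1/2}.
\end{aligned}
\end{equation}
The second matrix is the derivative of the first and is positive semidefinite. Also $\Gamma(0)=0$ and $\Gamma(\gamma)=\Gamma$. By \eqref{eq:identities}, $\dot\Gamma(u)$ equals $\Gamma$ times a bounded Lipschitz function of $u$. Put
\[
\mathsf V(u)=\frac{C+\Gamma(u)}{1-u}+\dot\Gamma(u)=\frac{1-u}{\gamma}\,C^{1/2}R(I-uR/\gamma)^{-2}C^{1/2}.
\]
The key property of the path is
\begin{equation}\label{eq:integral}
\int_0^\gamma(1-u)\dot\Gamma(u)\mathsf V(u)^{-1}\dot\Gamma(u)\,du
=C^{1/2}\Theta^2(\gamma R)^{-1}\int_0^\gamma(I-uR/\gamma)^{-2}du\;C^{1/2}=J,
\end{equation}
since the last integral is $\gamma(I-R)^{-1}$.

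Let $u_l=(l-1)/n$ and $\Lambda_l=\dot\Gamma(u_l)/n$. Take independent $\delta_l\sim N(0,\Lambda_l)$ and $g_l\sim N(0,\sigma_l^2I_{M+l-1})$, with $\sigma_l$ chosen below. Under dates $k$, generate the columns $y_1,\ldots,y_p$ of $\bY^T$ by
\[
\tilde y_l=\calX_k\delta_l+\sz_l,\qquad y_l=\tilde y_l+(\bX^T,y_1,\ldots,y_{l-1})g_l,
\]
where $\sz_l\sim N(0,I_n)$. Given the $\delta_l$ and $g_l$, this is a Gaussian model \eqref{eq:model} with $\Delta=(\delta_1,\ldots,\delta_p)\mathsf U$ and $\Sigma_p=\mathsf U^T\mathsf U$, for an upper unitriangular matrix $\mathsf U$. The resulting prior on the coefficients and covariance does not depend on $k$. The Gram matrix is $\Gamma'=\sum_l\delta_l\delta_l^T$, and uniformly in $l$,
\begin{equation}\label{eq:concentration}
\mE\Big\|\sum_{j\le l}\delta_j\delta_j^T-\Gamma(l/n)\Big\|^2\lesssim n^{-1}.
\end{equation}
In particular the prior gives $\calM(k,L)$ probability at least $1-K/L^2$.

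Let $\bar\Pi_l$ project onto the orthogonal complement of the columns of $(\bX^T,\tilde y_1,\ldots,\tilde y_l)$, and put $\mathsf e_l=\bar\Pi_{l-1}\tilde y_l$. Replacing the $\tilde y_j$ by the $y_j$ or by the $\mathsf e_j$ gives the same $\bar\Pi_l$. Let $\mathbb Q_k$ be the law of $\mathsf e=(\mathsf e_1,\ldots,\mathsf e_p)$ under dates $k$.

\begin{lemma}\label{lem:reduce}
The $\sigma_l$ can be chosen so that, for every $k\in\calT_s$, the marginal law of $\bY$ is within total variation distance $1/n$ of the image of $\mathbb Q_k$ under a Markov kernel that does not depend on $k$.
\end{lemma}

\begin{proof}
We have $y_l=\mathsf e_l+(\bX^T,y_1,\ldots,y_{l-1})(g_l+c_l)$, where $c_l$ is a function of $\tilde y_1,\ldots,\tilde y_l$ and $g_1,\ldots,g_{l-1}$. Condition on all the $\tilde y_l$ and couple one step at a time. The laws of $(\mathsf e,(g_l+c_l)_l)$ and $(\mathsf e,(g_l)_l)$ then differ in total variation by at most $\sum_l\mE\min(1,|c_l|/\sigma_l)$. The law of $c_l$ involves only $\sigma_1,\ldots,\sigma_{l-1}$. Choose the $\sigma_l$ successively so that each term is at most $n^{-2}$ for each of the finitely many $k$. The recursion with $c_l=0$ is the required kernel.
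\end{proof}

\begin{lemma}\label{lem:lan}
Consider a fixed number of date vectors $k\in\calN(L_0)$. Under $\mathbb Q_B$, the bounded Lipschitz distance between the joint law of the variables $\log(d\mathbb Q_k/d\mathbb Q_B)$ and that of the variables $\sum_i\mL_i(T_i(k_i))$ tends to zero.
\end{lemma}

\begin{proof}
Given $\mathsf e_1,\ldots,\mathsf e_{l-1}$, the vector $\mathsf e_l$ is centered Gaussian on the range of $\bar\Pi=\bar\Pi_{l-1}$, with covariance $\mathsf C_l(k)=\bar\Pi(I+\calX_k\Lambda_l\calX_k^T)\bar\Pi$. Inverses below are taken on this range. Write $\mathsf C_l=\mathsf C_l(B)$ and
\[
\mathsf A_l(k)=\mathsf C_l^{-1/2}\{\mathsf C_l(k)-\mathsf C_l\}\mathsf C_l^{-1/2}.
\]
Since $\|D\Gamma\|=O(1)$, the matrix $\mathsf D=D(k)\Lambda_l$ has norm $O(1/n)$. Also $\|D\|=o(\sqrt n)$. So $\mathsf A_l(k)$ has bounded rank and norm $O(n^{-1/2})$, and
\[
\mathsf A_l(k)=\mathsf C_l^{-1/2}(\mathsf DW^T+W\mathsf D^T)\mathsf C_l^{-1/2}+o(n^{-1/2}).
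\]
These bounds are deterministic. Under $\mathbb Q_B$, the vector $\mathsf g=\mathsf C_l^{-1/2}\mathsf e_l$ is conditionally standard normal. With $\mathsf A=\mathsf A_l(k)$, the $l$th conditional log-likelihood ratio is
\[
\tfrac12(\mathsf g^T\mathsf A\mathsf g-\tr\mathsf A)-\tfrac14\tr\mathsf A^2-\tfrac12(\mathsf g^T\mathsf A^2\mathsf g-\tr\mathsf A^2),
\]
up to an error of $L_1$-norm $O(n^{-3/2})$. The third terms are martingale differences with variances $O(n^{-2})$, so their sum is $o_p(1)$. The first terms are martingale differences with fourth moments $O(n^{-2})$ and conditional covariances $\frac12\tr\{\mathsf A_l(k)\mathsf A_l(k')\}$. By the martingale central limit theorem and \eqref{eq:cov}, it suffices to prove
\begin{equation}\label{eq:information}
\sum_l\tfrac12\tr\{\mathsf A_l(k)\mathsf A_l(k')\}=\tr\{JD(k)^TD(k')\}+o_p(1).
\end{equation}

With $\mathsf D'=D(k')\Lambda_l$, the $l$th summand is
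\[
\tr(\mathsf D^T\mathsf C_l^{-1}\mathsf D'\;W^T\mathsf C_l^{-1}W)+\tr(W^T\mathsf C_l^{-1}\mathsf D'\;W^T\mathsf C_l^{-1}\mathsf D)+o(1/n).
\]
Apply Lemma~\ref{lem:iso} to $\tilde y_1,\ldots,\tilde y_{l-1}$, conditionally on the $\delta_j$. Use \eqref{eq:concentration} and the fact that $\mathsf D$ and $\mathsf D'$ have $o(n)$ nonzero rows. With $u=u_l$,
\begin{gather*}
n^{-1}W^T\bar\Pi W=(1-u)\{C+\Gamma(u)\}^{-1}+o_p(1),\qquad W^T\bar\Pi\mathsf D=o_p(n^{-1/2}),\\
\mathsf D^T\bar\Pi\mathsf D'=(1-u)\mathsf D^T\mathsf D'+o_p(n^{-2}).
\end{gather*}
Woodbury's identity gives $\mathsf C_l^{-1}=\bar\Pi-\bar\Pi W\Lambda_l(I+W^T\bar\Pi W\Lambda_l)^{-1}W^T\bar\Pi$. So the last two relations remain true with $\mathsf C_l^{-1}$ in place of $\bar\Pi$, and $n^{-1}W^T\mathsf C_l^{-1}W=\mathsf V(u)^{-1}+o_p(1)$. The $l$th summand is therefore
\[
n^{-1}\tr\{D(k)^TD(k')\,(1-u)\dot\Gamma(u)\mathsf V(u)^{-1}\dot\Gamma(u)\}+o_p(1/n).
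\]
The errors are bounded by $K/n$, and the probability estimates are uniform in $l$. Hence the errors are $o(1/n)$ in $L_1$, uniformly. The trace is a bounded Lipschitz function of $u$, because $D\Gamma$ is bounded. Summing over $l$ and using \eqref{eq:integral} proves \eqref{eq:information}.
\end{proof}

\subsection{Proof of parts (b) and (c)}

By Lemma~\ref{lem:reduce} and \eqref{eq:concentration}, for a bounded loss the worst-case risk of any procedure is at least the Bayes risk in the experiment $\{\mathbb Q_k\}$, minus $O(L^{-2})+o(1)$.

(b) By Lemma~\ref{lem:lan}, $d\mathbb Q_k/d\mathbb Q_B$ converges in law to $e^{\mL(\sigma^2)}$. The Bayes error for equal prior weights thus tends to $\frac12\mE\min\{1,e^{\mL(\sigma^2)}\}=\Phi(-\sigma/2)$.

For the upper bound, take any sequence of models in $\calM(B,L)$ or in $\calM(k,L)$. We have $D(\Gamma'-\Gamma)=o(1)$ and $C_k-C=o(1)$, so $\tr(JD^TD)$ changes only by $o(1)$. By Theorem~\ref{thm:main}(b) and Remark~\ref{rem:m0}, the value of $\ell$ at the false dates minus its value at the true dates converges in law to $N(-\sigma^2/2,\sigma^2)$. The error probability tends to $\Phi(-\sigma/2)$.

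(c) \emph{Lower bound.} Let $w(x)=\min(x^2,\varrho)$ and $Z=e^{\mL}$. Fix $\eta>0$ and an integer $m$. Put the uniform prior on the dates $b_a=B_i+\lfloor a\eta/\iota_i\rfloor$, $|a|\le m$, for which $T_i(b_a)\to a\eta$. By Lemma~\ref{lem:lan} and Fatou's lemma, the lower limit of the Bayes risk is at least
\begin{equation}\label{eq:bayes}
\frac1{2m+1}\,\mE\inf_v\sum_{|a|\le m}w(v-a\eta)Z(a\eta).
\end{equation}
The Cameron--Martin formula gives
\begin{equation}\label{eq:shift}
\mE\{Z(u)f(Z)\}=\mE f(Z(\cdot-u))
\end{equation}
for every nonnegative functional $f$ that is unchanged when its argument is multiplied by a positive constant. Multiply and divide inside the expectation in \eqref{eq:bayes} by $\sum_{|a'|\le m}Z(a'\eta)$, and apply \eqref{eq:shift}. This turns \eqref{eq:bayes} into
\[
\frac1{2m+1}\sum_{|a'|\le m}\mE\inf_v\frac{\sum_{|a+a'|\le m}w(v-a\eta)Z(a\eta)}{\sum_{|a+a'|\le m}Z(a\eta)}.
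\]
Almost surely, $Z$ is continuous and decays exponentially. Let $m\to\infty$ and then $\eta\to0$, using bounded convergence. Then let $\varrho\to\infty$, using monotone convergence; the minimizing $v$ stays bounded along each path. The result is
\[
\int\mE\Big\{(u-\xi_{\rm mean})^2\frac{Z(u)}{\int Z}\Big\}du=\int\mE\Big\{\xi_{\rm mean}^2\frac{Z(-u)}{\int Z}\Big\}du=\mE\xi_{\rm mean}^2=16\zeta(3).
\]
The first equality is \eqref{eq:shift} with $f(Z)=(u-\xi_{\rm mean})^2Z(0)/\int Z$.

\emph{Upper bound.} Take any sequence of models in $\calM(B[b],L)$ with $\iota_i|b-B_i|\le L$. By \eqref{eq:signal}, their values of $\kappa_l$ and $\iota_i$ are those of the reference sequence times $1+o(1)$. An interval adjacent to $b$ differs from an interval adjacent to $B_i$ by $O(1/\kappa_i)$ points. So \ref{C3} holds at $b$ with $m_0=O(1/\kappa_i)$, which suffices by Remark~\ref{rem:m0}. Taking differences in \ref{C5} shows that the function $T_i$ of the new model, evaluated at $b+\lfloor u/\iota_i\rfloor$, still tends to $u$ locally uniformly.

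The proof of Theorem~\ref{thm:inference}(c) therefore applies and gives $\iota_i(\widetilde B_i-b)\toD\xi_{\rm mean}$. Hence $\mathcal R_n(\widetilde B_i)\to\mE\min(\xi_{\rm mean}^2,\varrho)$, which increases to $16\zeta(3)$ as $\varrho\to\infty$. \qed

\end{document}
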